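# Exact linearization of multi-rotors at hover without force–moment decoupling, by dynamic feedback of any finite smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact linearization near static hovering for rigid multi-rotor platforms with arbitrarily oriented fixed propellers and unsaturated inputs. Fix any finite $k\ge1$. We prove that some hovering equilibrium can be locally linearized by a time-invariant dynamic feedback of class $C^k$ if and only if the moment matrix has rank three and a zero-moment direction exists. No decoupling between force and moment is needed, and four propellers are enough.

This follows from a general theorem. Let a smooth system be flat outside the zero set of a function of finite vanishing order, with a flat output that degenerates at most polynomially there. Then it is $C^k$-linearizable at a linearly controllable equilibrium, even one lying in the singular set. An example shows that the general theorem fails for $k=\infty$. The results are local existence statements and do not assert flatness at hover.

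## 1 Introduction

Much of multi-rotor control rests on one property of the quadrotor with parallel propellers: a dynamic feedback turns it exactly into a linear system [15]. When the propellers are tilted, producing a moment also produces a lateral force, and this construction breaks down. The same coupling occurs in helicopters and in vertical take-off aircraft.

One remedy is to neglect the coupling and linearize approximately [8,12]. For planar vehicles it can be removed exactly by taking the center of oscillation as output [13]. In three dimensions, Michieletto, Cenedese, Zaccarian and Franchi [14] build a linearizing dynamic extension of the translational loop around a *zero-moment direction*. They assume that every moment can be produced with zero force. With four propellers, this forces all the spinning axes to be parallel.

Without that assumption, hovering can still be stabilized [18] and trajectories can be planned numerically [16]. However, we know of no exact linearization. The recent account [6, §3.3] reports knowing no flat output for the coupled three-dimensional model with free heading.

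We show that the decoupling assumption can be dropped. A zero-moment direction and full moment authority are necessary and sufficient for local exact linearization at hover, by a feedback of any prescribed finite smoothness (Theorem 2).

The zero-moment direction yields a flat output for the coupled vehicle, but this output is singular at hover and along all planar motions. The usual way to handle such a singularity is to look for another flat output [9,10]. We prove instead that, for dynamic feedback of finite smoothness, the singularity does not matter. Under a growth condition that is automatic for meromorphic flat outputs of analytic systems, controllability of the Jacobian linearization suffices (Theorem 1). In this generality, finite smoothness cannot be improved to $C^\infty$ (Proposition 3).

Several tools are borrowed. Right inverses of linear time-varying systems by differential operators come from [20] and [7, §2.3.8]. Avoiding singular trajectories by an added motion is the idea of Coron's return method [4], and small fast oscillations go back to Nash [17]. Our preliminary high-order approximation is in the spirit of [11]. The new steps are a time-invariant dither that vanishes with the error, and an exact correction of the error across the singular set.

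Section 2 fixes notation and Section 3 recalls the model. Section 4 constructs the controller and proves the theorems. Section 5 gives examples and Section 6 concludes. The key estimate is proved in the Appendix.

## 2 Preliminaries and Notation

Consider a smooth ($C^\infty$) system near an equilibrium,

$$\dot x=f(x,u),\qquad x\in\mathbb R^{n_x},\quad u\in\mathbb R^n,\quad f(0,0)=0,\tag{1}$$

with Jacobian linearization $(A,B)$. The next notion is that of [3], with the smoothness made explicit. Invertibility of the compensator is addressed in Theorem 1.

**Definition 1.** The equilibrium is *$C^k$-linearizable* if there is a compensator

$$\dot\zeta=\alpha(x,\zeta,\nu),\qquad u=\beta(x,\zeta,\nu),\qquad \nu\in\mathbb R^\ell,$$

with $\alpha,\beta$ of class $C^k$ and vanishing at the origin, such that a local $C^k$ diffeomorphism of $(x,\zeta)$ fixing the origin turns the closed loop into a controllable linear system.

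Write $u_j$ for the $j$-th derivative of $u$, and set

$$\xi=(x,u_0,\dots,u_s),\qquad \mathcal L=f\cdot\partial_x+\sum_j u_{j+1}\cdot\partial_{u_j}.$$

**Definition 2.** System (1) is *moderately flat* near the origin if there exist integers $1\le r\le s$, a neighborhood $V$ of $\xi=0$, a smooth function $\gamma$ on $V$ with nonzero Taylor series at $0$, and a smooth map $h:V\setminus\{\gamma=0\}\to\mathbb R^n$ with the following properties. One has $\partial h/\partial u_j=0$ for $j>s-r$, and on $V\setminus\{\gamma=0\}$:

- **(F1)** $H=(h,\mathcal Lh,\dots,\mathcal L^rh)$ is a submersion, and $(x,u)$ is locally a smooth function of $(h,\dots,\mathcal L^{r-1}h)$;
- **(F2)** each partial derivative of $H$, as well as $1/\det(dH\,dH^\top)$, is bounded by a constant times some power of $1/|\gamma|$.

Condition (F1) says that $h$ is a flat output [5] where $\gamma\neq0$.

**Remark 1.** Let $f$ be analytic and let $h$ be a quotient of analytic functions on a ball around $0$. If (F1) holds on a nonempty open subset of the ball, the system is moderately flat. Indeed, take for $\gamma$ the product of a common denominator of $h$ and a numerator of $\det(dH\,dH^\top)$. Then (F2) holds on a smaller ball. The linear dependence of $dx,du$ on $dh,\dots,d\mathcal L^{r-1}h$ extends to $\{\gamma\ne0\}$ by analytic continuation.

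Next, let $y$ be a free curve in $\mathbb R^\ell$, with derivatives $Y=(y_0,y_1,\dots)$ and total derivative $D=\sum_j y_{j+1}\cdot\partial_{y_j}$. Functions of $Y$ always depend on finitely many variables and are considered near $Y=0$. A *candidate* is a function $W=(X,U)$ of $Y$ with values in $\mathbb R^{n_x}\times\mathbb R^n$ and $W(0)=0$. Its *error* is

$$E[W]=DX-f(X,U),$$

and it is *exact* if $E[W]=0$. Exact candidates map free curves to trajectories of (1), as Monge parametrizations do [1]. We put $\xi[W]=(X,U,DU,\dots,D^sU)$.

Finally, $\varphi\lesssim\psi$ means that $\varphi\le c\,\psi$ near $Y=0$. The constant and the neighborhood may depend on all the integers chosen in the construction. Only exponents will need to be tracked.

## 3 Multi-Rotor Vehicle Dynamic Model

We use the model of [14], with a rotation matrix $R$ for the attitude:

$$\dot p=v,\qquad m\dot v=-mg\,e_3+RFu,\qquad \dot R=R[\omega]_\times,\qquad J\dot\omega=-\omega\times J\omega+Mu.\tag{2}$$

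Here $m,g>0$, $J$ is positive definite, and $F,M\in\mathbb R^{3\times n}$ are the force and moment input matrices. A *zero-moment direction* is a unit vector $d_*=F\bar u$ with $M\bar u=0$.

A *hovering equilibrium* consists of a position $p_r$, zero velocities, and a pair $(R_*,u_*)$ with $Mu_*=0$ and $R_*Fu_*=mg\,e_3$. One exists exactly when a zero-moment direction exists, the correspondence being $u_*=mg\,\bar u$ and $R_*d_*=e_3$. Inputs are unconstrained. Since our feedbacks are local and continuous, it is enough that $u_*$ be interior to the admissible input set.

Writing $R=R_*\exp[\vartheta]_\times$ and centering all variables at the equilibrium puts (2) in the form (1), with $f$ analytic and $n_x=12$.

## 4 Zero-moment Direction Linearizing Controller

**Problem 1.** Given a finite $k\ge1$, determine the platforms (2) that have a $C^k$-linearizable hovering equilibrium.

### 4.1 Main Assumption and Induced Flat Output

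**Assumption 1.** $\operatorname{rk}M=3$ and a zero-moment direction exists.

The hypothesis of [14] is $M(\ker F)=\mathbb R^3$. It implies Assumption 1, but it also implies $\operatorname{rk}F\le n-3$. For $n=4$ it thus fails for almost every pair $(F,M)$, whereas Assumption 1 holds for almost every pair.

**Proposition 1.** A $C^1$-linearizable equilibrium of (1) has a controllable pair $(A,B)$. At a hovering equilibrium of (2), this pair is controllable if and only if $\operatorname{rk}M=3$.

*Proof.* In linearizing coordinates the closed loop reads $\dot Y=A_cY+B_c\nu$, with $x=X(Y)$ and $u=U(Y,\nu)$. Thus $dX(Y)(A_cY+B_c\nu)=f(X,U)$. The first-order part of this identity shows that the surjection $dX(0)$ maps trajectories of the controllable pair $(A_c,B_c)$ to trajectories of $(A,B)$. This proves the first claim.

The linearization of (2) is

$$\delta\dot p=\delta v,\quad \delta\dot v=gR_*(\vartheta\times d_*)+R_*F\delta u/m,\quad \dot\vartheta=\delta\omega,\quad J\delta\dot\omega=M\delta u .$$

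The matrix $A$ is nilpotent, and its left kernel consists of the functionals $\alpha\, e_3^\top\delta v+\beta^\top J\delta\omega$. Such a functional annihilates $B$ if and only if $\alpha\, d_*^\top F/m+\beta^\top M=0$. Multiplying by $\bar u$ gives $\alpha=0$, which leaves $\beta^\top M=0$. The Hautus test concludes. ◇

**Lemma 1.** Under Assumption 1, system (2) is moderately flat near each hovering equilibrium.

*Proof.* Write $u=M^\dagger u_\tau+\bar u\,u_f+\bar M u_e$, where $M^\dagger$ is a right inverse of $M$ and the $n-4$ columns of $\bar M$ complete $\bar u$ to a basis of $\ker M$. For given $\vartheta$, the pair $(\omega,u_\tau)$ is in analytic bijection with $(\dot\vartheta,\ddot\vartheta)$. So $\vartheta$ and $u_e$ can be treated as free curves.

The translational state $x_t=(p-p_r,v)$ then obeys a linear time-varying equation,

$$\dot x_t=A_tx_t+b_0u_f+c,\qquad A_t=\begin{bmatrix}0&I_3\\0&0\end{bmatrix},\qquad b_0=\begin{bmatrix}0\\Rd_*/m\end{bmatrix},$$

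where $c$ depends only on $\vartheta,\dot\vartheta,\ddot\vartheta,u_e$. Following [20], define $b_{j+1}=A_tb_j-\dot b_j$ and

$$\Delta=\det[b_0,\dots,b_5],\qquad h_0=\det[b_0,\dots,b_4,x_t]=:\lambda_0x_t .$$

Let $\lambda_{i+1}=\dot\lambda_i+\lambda_iA_t$. From $\frac{d}{dt}(\lambda_ib_j)=\lambda_{i+1}b_j-\lambda_ib_{j+1}$ we get $\lambda_ib_j=0$ for $i+j\le4$ and $\lambda_ib_j=\Delta$ for $i+j=5$. Hence $\lambda_0,\dots,\lambda_5$ are independent where $\Delta\ne0$.

For $j\le5$, the derivative $h_0^{(j)}$ equals $\lambda_jx_t$ plus a function of $\vartheta,u_e$ and their derivatives. For $j\ge0$, the highest derivative of $u_f$ in $h_0^{(6+j)}$ appears as $\Delta\,u_f^{(j)}$. Therefore the analytic output $h=(\vartheta,u_e,h_0)$ satisfies (F1) on $\{\Delta\neq0\}$, for suitable $r,s$.

It remains to check that $\Delta\not\equiv0$. We have $b_j=(-1)^je^{A_tt}\frac{d^j}{dt^j}(e^{-A_tt}b_0)$. So $\Delta$ is a nonzero constant times the Wronskian of the six components of $(tRd_*,Rd_*)$. Choose an attitude curve with $Rd_*$ proportional to $(t^2,t^4,1)$. The six functions are then $1,t,\dots,t^5$ times a common positive factor, and their Wronskian is nonzero.

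Since $\Delta$ is analytic in $\vartheta$ and polynomial in its derivatives, it is nonzero on a dense open set. Remark 1 applies. ◇

Note that $\Delta$ vanishes whenever $Rd_*$ stays in a fixed plane, and in particular at hover. To overcome this, we work from now on with any system (1) that is **moderately flat and has a controllable pair $(A,B)$**.

### 4.2 Controller Scheme

An exact candidate gives a compensator by the standard construction of [5].

**Lemma 2.** If $W=(X,U)$ is an exact $C^k$ candidate and $dX(0)$ is onto, the equilibrium is $C^k$-linearizable.

*Proof.* Let $W$ depend on $Y=(y_0,\dots,y_K)$, and let $\dot Y=A_cY+B_c\nu$ be the chain of integrators with $\nu=y_{K+1}$. Choose a linear map $\Pi$ such that $Y\mapsto(X(Y),\Pi Y)$ is a local diffeomorphism, with inverse $\Psi$. Set

$$\dot\zeta=\Pi\big(A_c\Psi(x,\zeta)+B_c\nu\big),\qquad u=U(\Psi(x,\zeta)).\tag{3}$$

Since $DX=f(X,U)$, the map $\Psi$ carries the closed loop to the chain of integrators. ◇

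We use two smooth starting candidates $W_0$, neither of which is exact in general. Let $S$ be a right inverse of $[A\ \ B]$. By the Brunovský form, there is a polynomial matrix $T=(T_x,T_u)$ such that the smooth solutions of the linearization are the curves $T(D)y$, with $y$ a unique free curve in $\mathbb R^n$.

- **(a)** Take $\ell=n$ and $W_0=T(D)y+Sc$, where $c(y_0)$ solves $f(T(0)y_0+Sc)=0$.
- **(b)** Take $\ell=n_x+n$, $y=(y^x,y^u)$ and $W_0=y_0+Sc$, where $c(y_0,y_1)$ solves $f(y_0+Sc)=y_1^x$.

The implicit function theorem provides $c$ in both cases. Both candidates send constant curves to equilibria, so their errors vanish when $y_1=y_2=\dots=0$. The next two sections prove the following result.

**Proposition 2.** Let $W_0$ be a smooth candidate whose error $e=E[W_0]$ vanishes on constant curves. For every finite $k\ge1$ there are an exact $C^k$ candidate $W$ and an integer $K'$ such that $W=W_0$ wherever $e=De=\dots=D^{K'}e=0$. If $de(0)=0$, then also $dW(0)=dW_0(0)$.

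### 4.3 Error dynamics

We first describe a Newton step that involves no integration.

**Lemma 3.** There is a linear differential operator $P_W$ of order less than $n_x$, with coefficients smooth in $(W,DW,\dots,D^{2n_x}W)$ near $0$, with the following property. If $\mathcal NW=W-P_WE[W]$, then $E[\mathcal NW]$ is a quadratic form in $\mathcal NW-W$ with coefficients smooth in $(W,\mathcal NW)$.

*Proof.* The linearization of $E$ at $W$ is

$$L_W(\delta x,\delta u)=D\delta x-f_x(W)\delta x-f_u(W)\delta u .$$

Put $B_0=f_u(W)$ and $B_{j+1}=f_x(W)B_j-DB_j$. By controllability, $[B_0,\dots,B_{n_x-1}]$ has a smooth right inverse near $0$. So any vector function $\varepsilon$ can be written as $\sum_{j<n_x}B_jc_j$, with $c_j$ linear in $\varepsilon$. A telescoping sum gives

$$B_jc=L_W\Big(-\sum_{l=1}^{j}B_{j-l}D^{l-1}c,\ -D^jc\Big).$$

This defines $P_W$ with $L_WP_W=\mathrm{id}$. Taylor's formula for $f$ gives the claim. ◇

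We measure the initial error by

$$\rho=|(e,De,\dots,D^{2n_x}e)|,$$

and denote by $\mathfrak a$ the ideal of smooth germs generated by the components of this vector.

**Lemma 4.** For every positive integer $a$ there is a smooth candidate $W_1$ with $E[W_1]\in\mathfrak a^a$, such that $W_1-W_0$ lies in the ideal generated by finitely many $D^je$.

*Proof.* Give the components of $D^je$ the weight $\max(2n_x-j,0)$. Let $I_b$ be the ideal generated by their products of total weight at least $b$. Then

$$DI_b\subset I_{b-1},\qquad I_bI_{b'}\subset I_{b+b'},\qquad I_{2n_xa}\subset\mathfrak a^a .$$

If $E[W]\in I_b$ with $b\ge2n_x$, Lemma 3 gives $\mathcal NW-W\in I_{b-n_x+1}$ and $E[\mathcal NW]\in I_{2b-2n_x+2}\subset I_{b+2}$. Since $e\in I_{2n_x}$, finitely many steps from $W_0$ suffice. ◇

**Clocks.** We now add an oscillation that keeps the candidate from lingering on $\{\gamma=0\}$. Time is not an available variable, so the components of $Y$ serve as clocks. Let $\rho$ depend on $y_0,\dots,y_{K_0}$, with $K_0\ge1$, and put

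$$\eta=(y_0,\dots,y_{K_0-1})\in\mathbb R^I,\qquad \dot\eta=D\eta,\qquad \Omega=\rho^{-3}|\dot\eta| .$$

Because $e$ vanishes on constant curves, $\rho\lesssim|\dot\eta|$. In words, some clock is running whenever there is an error. Hence

$$\rho^{-2}\lesssim\Omega\lesssim\rho^{-3}.\tag{4}$$

Let $\mathcal S^b$ be the class of smooth functions $\varphi$ on $\{\rho>0\}$ such that

$$|\partial^\alpha\varphi|\lesssim\rho^{\,b-3|\alpha|},\qquad |D^j\varphi|\lesssim\rho^{\,b}\,\Omega^j\qquad\text{for all }\alpha,j .$$

Smooth germs, and smooth functions of small elements of $\mathcal S^0$, belong to $\mathcal S^0$. The product rule and (4) give

$$\mathcal S^b\mathcal S^{b'}\subset\mathcal S^{b+b'},\qquad D\mathcal S^b\subset\mathcal S^{b-3},\qquad \mathfrak a^a\subset\mathcal S^a .$$

**Directions.** Let $q$ be the vanishing order of $\gamma$ at $0$. We may assume $q\ge1$, multiplying $\gamma$ by a coordinate if necessary. Fix $i_0$ with $2^{i_0}\ge q+1$. For an independent curve $z$ in $\mathbb R^n$, consider the smooth germ

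$$G(Y,Z)=\gamma\big(\xi[\mathcal N^{i_0}(W_1+T(D)z)]\big),\qquad Z=(z_0,\dots,z_d).$$

Neither the order $d$ nor the germ $G(0,\cdot)$ depends on $a$.

The error of $T(D)z$ vanishes to second order at $Z=0$. So the map $Z\mapsto\xi[\mathcal N^{i_0}T(D)z]$ has differential $Z\mapsto\xi[T(D)z]$ at $0$, which is onto. Thus $G(0,\cdot)$ vanishes to order exactly $q$. We can therefore choose coordinate vectors $v_1,\dots,v_q$ of $\mathbb R^n$ such that the functions

$$G_{\mathbf j}(Y)=\frac{\partial^qG}{\partial z_{j_1}\cdots\partial z_{j_q}}(Y,0)[v_1,\dots,v_q],\qquad \mathbf j\in\{0,\dots,d\}^q,\tag{5}$$

do not all vanish at $Y=0$.

**Dither.** Take smooth cutoffs $\chi$ and $\beta$ as follows. The function $\chi$ is compactly supported in $(\frac12,2)$ and equals $1$ on $[\frac23,\frac43]$. The function $\beta(t)$ equals $0$ for $|t|\le\frac1{2\sqrt I}$ and $1$ for $|t|\ge\frac1{\sqrt I}$. On $\{\rho>0\}$ define

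$$z=\sum_{l\ge0}\sum_{c=1}^{I}\sum_{p=1}^{q}\sum_{\mu=0}^{d}2^{-al}\,\chi(2^l\rho)\,\beta\!\left(\frac{\dot\eta_c}{|\dot\eta|}\right)\cos\!\big(8^l\,\Gamma^{\iota(l,c,p,\mu)}\eta_c\big)\,v_p .\tag{6}$$

Here $\Gamma=128\sqrt I\,(4q+1)$, and $\iota$ assigns distinct positive integers to the finitely many tuples $(l\bmod2,c,p,\mu)$.

Call a term of (6) an *active wave* at $Y$ if $Y$ lies in the support of its amplitude. At most two consecutive values of $l$ are active at a point. The derivatives of order $j$ of an amplitude are $O(\rho^{a-j})$. An active phase $\phi$ has $|D\phi|\lesssim\Omega$, and all its derivatives of positive order are $O(\rho^{-3})$. By (4), it follows that $z\in\mathcal S^a$.

Set $W^{(i)}=\mathcal N^i(W_1+T(D)z)$. We have $E[W^{(0)}]\in\mathcal S^{a-C}$ with $C$ independent of $a$. For large $a$, the arguments of the coefficients in Lemma 3 tend to $0$ with $Y$. An error in $\mathcal S^b$ then produces a Newton correction in $\mathcal S^{b-3n_x}$ and a new error in $\mathcal S^{2b-6n_x}$. By induction, after enlarging $C$ independently of $a$ and $i$,

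$$W^{(i)}-W_1\in\mathcal S^{a-C},\qquad E[W^{(i)}]\in\mathcal S^{2^i(a-C)},\qquad W^{(i)}-W^{(i_0)}\in\mathcal S^{(q+1)(a-C)}\ \ (i\ge i_0).\tag{7}$$

The key fact is that further Newton steps reduce the error without undoing the effect of the dither.

**Lemma 5.** For every sufficiently large $a$ there is an integer $L$ such that, for all $i\ge i_0$,

$$\max_{0\le j\le L}\big|D^j\gamma(\xi[W^{(i)}])\big|\gtrsim\rho^{\,qa}.$$

The proof is in the Appendix. We now fix such an $a$, with $a-C\ge3k+2$, together with $W_1$ and $L$. The number $i$ will be chosen last.

### 4.4 Analysis on nested sets

For a Lipschitz function $\tau\ge0$, write $\varphi=O_N(\tau)$ if $\varphi$ is $C^N$ and $|\partial^\alpha\varphi|\lesssim\tau^N$ for $|\alpha|\le N$. We will use an elementary fact.

**Fact 1.** Let $\varphi$ be $C^N$ on $\{\tau>0\}$, with all derivatives of order at most $N$ being $O(\tau^2)$. Then its extension by zero is $C^N$, and these derivatives vanish on $\{\tau=0\}$.

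Indeed, $\tau$ is bounded by a multiple of the distance to its zero set.

Consider, on $\{\rho>0\}$, candidates of the form

$$W=W^{(i)}+(\delta X,0),\qquad \delta X=O_N(\rho),\quad N\ge2.\tag{8}$$

Let $\gamma_j$ be $\mathcal L^j\gamma$ evaluated at $(X,U,DU,\dots)$. By the chain rule,

$$D\gamma_j=\gamma_{j+1}+(\partial_x\mathcal L^j\gamma)\,E[W].\tag{9}$$

The functions $\mathcal L^j\gamma$ are polynomial in $u_{s+1},u_{s+2},\dots$. So there is an integer $b\ge0$, independent of $i$ and $N$, such that $\gamma_j$ and $\partial_x\mathcal L^j\gamma$ have derivatives $\partial^\alpha$ of size $O(\rho^{-b-3|\alpha|})$ for $j\le L$ and $|\alpha|\le N$. Put

$$\sigma_j=(\gamma_0^2+\dots+\gamma_j^2)^{1/2},\qquad \tau_j=\rho^{\,b+3}\sigma_j .$$

Extended by zero on $\{\rho=0\}$, each $\tau_j$ is Lipschitz, with $\tau_j\lesssim\rho$ and $\tau_j\le\sigma_j$. We say that $W$ has property $\mathcal P_j(N)$ if it has the form (8) and $E[W]=O_N(\tau_j)$ on $\{\rho>0\}$.

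By Lemma 5, (7) and (9), the candidate $W^{(i)}$ satisfies $\tau_L\gtrsim\rho^{\,b+3+qa}$ for all large $i$. This exponent does not depend on $i$. Hence, by (7),

$$\text{for every }N,\quad W^{(i)}\text{ has }\mathcal P_L(N)\text{ when }i\text{ is large.}\tag{10}$$

We now make the error vanish to high order on the increasing sets $\{\sigma_{L-1}=0\}\subset\dots\subset\{\sigma_0=0\}$, one at a time.

In the next two proofs, a function is *moderate* if each of its derivatives, up to an order that tends to infinity with $N$, is bounded by a constant times a power of $1/\tau_j$ whose exponent is independent of $N$ and $i$. We write $O_*(\tau_j)$ for $O_{N''}(\tau_j)$, where $N''$ is independent of $i$ and tends to infinity with $N$. This class is preserved by a fixed number of differentiations and multiplications by moderate functions.

**Lemma 6.** Let $1\le j\le L$. For every $N'\ge2$ there is an $N$, independent of $i$, such that any candidate with $\mathcal P_j(N)$ can be modified into one with $\mathcal P_{j-1}(N')$.

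*Proof.* Put $\theta=\gamma_{j-1}$. On the open set $\mathcal R=\{2\sigma_{j-1}^2<\sigma_j^2\}$ we have $|\gamma_j|\ge\sigma_j/\sqrt2$. In (9) for $D\theta$, the error term is $O(\rho^{-b}\tau_j^N)=o(\sigma_j)$. So $|D\theta|\ge\sigma_j/2$, and $1/D\theta$ is moderate on $\mathcal R$.

Starting from $X_0=X$ and $\varepsilon_0=E[W]$, define on $\mathcal R$, for $l<2N'$,

$$c_l=\frac{\varepsilon_l}{(l+1)D\theta},\qquad X_{l+1}=X_l-\theta^{\,l+1}c_l,\qquad \varepsilon_{l+1}=\bar A_lc_l-Dc_l,$$

where $\bar A_l=\int_0^1f_x\big(X_l+t(X_{l+1}-X_l),U\big)\,dt$. Direct substitution gives, by induction,

$$E[X_l,U]=\theta^{\,l}\varepsilon_l,\qquad c_l,\ \varepsilon_l=O_*(\tau_j).$$

Let $\psi$ be a smooth function of $\sigma_{j-1}^2/\sigma_j^2$, equal to $1$ when this ratio is at most $\frac14$ and to $0$ when it is at least $\frac13$. It is moderate. Set

$$\tilde X=X+\psi\,(X_{2N'}-X),\qquad \tilde W=(\tilde X,U).$$

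The correction has the form $\theta\,O_*(\tau_j)$ and extends by zero across $\{\sigma_j=0\}$ by Fact 1. Thus $\tilde W$ has the form (8) with $N'$ in place of $N$.

Since $U$ is unchanged, each of $\gamma_0,\dots,\gamma_{j-1}$ changes by $O(\rho^{-b}|\tilde X-X|)=o(|\theta|)$. The old and new values of $\tau_{j-1}$ are therefore comparable, and it suffices to estimate the error with the old one.

Where $4\sigma_{j-1}^2<\sigma_j^2$, we have $E[\tilde W]=\theta^{2N'}\varepsilon_{2N'}$. Each derivative of order at most $N'$ retains a factor $\theta^{N'}$, times a function in $O_*(\tau_j)$. For large $N$ it is therefore bounded by a multiple of $|\theta|^{N'}\rho^{(b+3)N'}\le\tau_{j-1}^{N'}$.

Elsewhere $\tau_j\le2\tau_{j-1}$, and the bound $E[\tilde W]=O_*(\tau_j)$ suffices. ◇

Once the error vanishes to high order on the whole singular set, the singular flat output can be used to remove it.

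**Lemma 7.** There is an $N$, independent of $i$, with the following property. If $W$ has $\mathcal P_0(N)$, there is a function $W^*$ on $\{\rho>0\}$ with $E[W^*]=0$ and $W^*-W=O_{k+1}(\tau_0)$.

*Proof.* Work first on $\{\tau_0>0\}$ and let $\xi=\xi[W]$. Since $|\gamma(\xi)|\ge\tau_0$, condition (F2) makes the derivatives of $H$ at $\xi$ moderate. The same holds for the right inverse $dH^\dagger=dH^\top(dH\,dH^\top)^{-1}$. The chain rule, used as in (9), gives

$$\hat H:=\big(h(\xi),Dh(\xi),\dots,D^rh(\xi)\big)=H(\xi)+O_*(\tau_0).$$

We seek $\xi^*=\xi+dH(\xi)^\dagger c$ with $H(\xi^*)=\hat H$. This equation reads

$$c+Q(\xi,c)=\hat H-H(\xi),$$

where $Q$ vanishes to second order at $c=0$. By (F2) there is a fixed exponent $C'$ such that $|c|\le\tau_0^{C'}$ implies $|\gamma(\xi^*)|\ge\frac12|\gamma(\xi)|$ and $|\partial_cQ|\le\frac12$. For large $N$, the contraction principle gives a unique solution in this ball, with $|c|\le2|\hat H-H(\xi)|$.

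Differentiate the equation repeatedly. The highest derivative of $c$ is multiplied by $I+\partial_cQ$. Every other term is a derivative of $\hat H-H(\xi)$, or contains $c$ or a lower derivative of $c$ as a factor. By induction, $c=O_*(\tau_0)$.

Let $W^*$ be the $(x,u)$ part of $\xi^*$. By (F1), near each value of $\xi^*$ we have $(x,u)=\Phi(h,\dots,\mathcal L^{r-1}h)$. Applying $\mathcal L$ shows that $D\Phi_x=f(\Phi)$ on the local image of $H$. Since $H(\xi^*)=\hat H$, we have locally

$$W^*=\Phi\big(h(\xi),\dots,D^{r-1}h(\xi)\big),$$

and therefore $E[W^*]=0$.

Finally, set $W^*=W$ where $\tau_0=0$. By Fact 1, $W^*-W$ vanishes there together with its first derivatives. So $E[W^*]=E[W]=0$ there as well. ◇

*Proof of Proposition 2.* Take $N_0$ from Lemma 7. Then take $N_1,\dots,N_L$ from Lemma 6, so that $\mathcal P_j(N_j)$ yields $\mathcal P_{j-1}(N_{j-1})$. None of these integers depends on $i$, so by (10) we can choose $i$ such that $W^{(i)}$ has $\mathcal P_L(N_L)$. Apply Lemma 6 $L$ times and then Lemma 7, obtaining $W^*$.

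By (7), (8) and $a-C\ge3k+2$, all derivatives of $W^*-W_1$ of order at most $k$ are $O(\rho^2)$. Fact 1 extends $W^*$ to a $C^k$ candidate that agrees with $W_1$ to first order on $\{\rho=0\}$. Since $E[W_1]=0$ on that set, $W^*$ is exact everywhere.

The remaining claims follow from the description of $W_1-W_0$ in Lemma 4, because $de(0)=0$ implies $d(D^je)(0)=0$ for all $j$. ◇

We can now state the main results.

**Theorem 1.** Let (1) be moderately flat near the origin, with $(A,B)$ controllable. Then the origin is $C^k$-linearizable for every finite $k\ge1$. The compensator can be chosen to have either one of the following properties.

- **(a)** It has $\ell=n$ new inputs, and the transfer matrix from $\nu$ to $u$ of the linearized closed loop is invertible.
- **(b)** It has $\ell=n_x+n$ new inputs, and it loses no small trajectory. That is, there are $K$ and $\epsilon>0$ such that every smooth trajectory $(x,u)$ of (1) whose derivatives of orders $0,\dots,K+1$ stay below $\epsilon$ in norm is reproduced by the closed loop, with $\zeta$ and $\nu$ linear in these derivatives.

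*Proof.* Apply Proposition 2 to the corresponding candidate of Section 4.2, and use the compensator (3).

In case (a), $[A\ \ B]\,T(0)=0$ gives $dc(0)=0$. Hence $de(0)=0$ and $dW(0)=T(D)$. In particular $dX(0)$ is onto, and Lemma 2 applies. The transfer matrix is $T_u(\lambda)/\lambda^{K+1}$. If $T_uw=0$ for a polynomial vector $w$, then $(\lambda I-A)T_xw=BT_uw=0$. So $Tw=0$, and hence $w=0$.

In case (b), let $y(t)$ be a small trajectory of (1). Along it $c=0$, so $W_0=y$ and $e$ vanishes identically. Proposition 2 gives $W=y$ along this curve. Taking $u=0$ and varying the initial state shows that $dX(0)$ is onto, so Lemma 2 applies. The closed loop reproduces $y$ with $\zeta=\Pi Y$ and $\nu=y^{(K+1)}$. ◇

**Theorem 2.** Let $1\le k<\infty$. The multi-rotor (2) has a $C^k$-linearizable hovering equilibrium if and only if $\operatorname{rk}M=3$ and a zero-moment direction exists. In that case every hovering equilibrium is $C^k$-linearizable, with either property of Theorem 1.

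*Proof.* Necessity follows from Section 3 and Proposition 1. Sufficiency follows from Proposition 1, Lemma 1 and Theorem 1. ◇

**Remark 2.** The position is in general not a linearizing output. So Theorem 2 does not conflict with the unstable zero dynamics found in [8,12].

### 4.5 Sharpness

**Proposition 3.** The polynomial system

$$\dot x_j=w_j\quad(j=1,\dots,4),\qquad \dot x_5=x_1+w_1^2-(x_3^2+x_4^2)\,w_2^2+w_3^4+w_4^4,$$

with input $w\in\mathbb R^4$, satisfies the hypotheses of Theorem 1. Its origin is not $C^\infty$-linearizable with any number of new inputs.

*Proof.* The linearization is clearly controllable. Put $\gamma=x_3^2+x_4^2$, $\varrho=\sqrt\gamma$, and

$$h_1=x_1-\varrho x_2,\qquad h_2=x_5-2\varrho\dot h_1x_2-\varrho\dot\varrho\,x_2^2,\qquad h_3=x_3,\qquad h_4=x_4 .$$

For $\varrho>0$, the equation for $\dot x_5$ is equivalent to

$$\dot h_2=h_1+\dot h_1^2+\dot h_3^4+\dot h_4^4+\varrho(1-2\ddot h_1)x_2-\varrho\ddot\varrho\,x_2^2 .$$

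With $h$ and its derivatives held fixed, the derivative of the right side in $x_2$ equals $\varrho(1-2\dot w_1+4\dot\varrho w_2+2\varrho\dot w_2)$. Since $|\dot\varrho|\le|(w_3,w_4)|$, it is nonzero near the origin whenever $\varrho>0$. So $x_2$, and then $x$ and $w$, are locally functions of $h$ and its derivatives.

Conversely, these formulas turn any nearby curve $h$ into a trajectory with output $h$. This gives (F1). All functions involved are semialgebraic, so (F2) follows from Łojasiewicz's inequality [2, Prop. 2.6.4]: a continuous semialgebraic function on $\{\gamma\neq0\}$, multiplied by a high power of $\gamma$, extends continuously by zero.

Now suppose the origin is $C^\infty$-linearizable. The Brunovský form of the closed loop gives a smooth $X(Y)$ with $X(0)=0$, $dX(0)$ onto, and

$$DX_5=X_1+(DX_1)^2-(X_3^2+X_4^2)(DX_2)^2+(DX_3)^4+(DX_4)^4 .$$

We apply the ruled-manifold argument of [19,21] to the Taylor series at $0$. Let $\eta$ be a scalar variable of highest differential order on which the series of $X$ depends, and put $\kappa_j=\partial X_j/\partial\eta$. Each $DX_j$ is affine in $D\eta$ with slope $\kappa_j$.

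The coefficient of $(D\eta)^4$ gives $\kappa_3^4+\kappa_4^4=0$, so $\kappa_3=\kappa_4=0$. The coefficient of $(D\eta)^2$ then gives

$$\kappa_1^2=(X_3^2+X_4^2)\,\kappa_2^2 .$$

The lowest-degree part of $X_3^2+X_4^2$ is a sum of squares of two independent linear forms, which is irreducible over $\mathbb R$. Unless $\kappa_1=\kappa_2=0$, it would divide the lowest-degree part of the left side an even number of times and that of the right side an odd number of times. So $\kappa_1=\kappa_2=0$, and the coefficient of $D\eta$ gives $\kappa_5=0$. This contradicts the choice of $\eta$. ◇

## 5 Examples

**Quadrotor with dihedral.** Place four propellers at $\ell_0r_i$, where $\ell_0>0$ and $(r_1,\dots,r_4)=(e_1,e_2,-e_1,-e_2)$. Let their axes be $z_i=\cos\beta\,e_3+\sin\beta\,r_i$, with $0<\beta<\pi/2$. With alternating spin and coefficients $c_f,c_\tau>0$, the columns of the input matrices are

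$$F_i=c_fz_i,\qquad M_i=c_f\ell_0\cos\beta\,(r_i\times e_3)+(-1)^ic_\tau z_i .$$

The input $(1,1,1,1)$ produces a vertical force and no moment. The input $(-1,1,-1,1)$ spans $\ker F$ and produces a pure yaw moment. The inputs $(1,0,-1,0)$ and $(0,1,0,-1)$ produce horizontal moments, which are independent exactly when $c_\tau\tan\beta\ne c_f\ell_0$.

Thus $M(\ker F)$ is a line, and the hypothesis of [14] fails for every such $\beta$. By Theorem 2, hovering is nevertheless $C^k$-linearizable for every finite $k$, except at the single angle with $c_\tau\tan\beta=c_f\ell_0$.

**Small body forces.** The helicopter and tail-sitter model in [6, §3.2] is (2) with $F=[e_3\ \ \Sigma]$ and $M=[0\ \ I_3]$. Assumption 1 holds for every matrix $\Sigma$, so Theorem 2 applies however large the coupling is.

## 6 Conclusions

For rigid multi-rotors with unsaturated inputs, local exact linearization at hover by finitely smooth dynamic feedback requires only full moment authority and a zero-moment direction. More generally, a moderately flat system can be linearized in this sense at an equilibrium exactly when its Jacobian linearization is controllable.

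The construction is not a practical design: the compensator has a very large dimension, and its domain may shrink as $k$ grows. We have not decided whether a generic coupled quadrotor is $C^\infty$-linearizable, or flat, at hover. Proposition 3 shows that a positive answer would have to use more than the hypotheses of Theorem 1.

## Appendix: Proof of Lemma 5

Write $\gamma^{(i)}=\gamma(\xi[W^{(i)}])$. Let $G_{\le q}$ be the Taylor polynomial of degree $q$ of $G(Y,\cdot)$ at $Z=0$, evaluated at $z_j=D^jz$. The Taylor remainder lies in $\mathcal S^{(q+1)(a-3d)}$. By (7), $\gamma^{(i)}-\gamma^{(i_0)}\in\mathcal S^{(q+1)(a-C)-3s}$. So, for $a$ large independently of $i$,

$$\gamma^{(i)}-G_{\le q}\in\mathcal S^{qa+1}.\tag{11}$$

Fix a point $Y$ with $\rho>0$, and a curve $y(t)$ having these derivatives at $t=0$. Below, $\rho$ and $\Omega$ denote their values at $t=0$, and all estimates are uniform in $Y$.

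*Step 1: the frequencies are non-resonant.* Let $\phi(t)$ be the vector of phases of the active waves, and let $\lambda=\dot\phi(0)$. By (6), the frequency of a wave with label $\iota$ has modulus between $\Gamma^\iota\Omega/(16\sqrt I)$ and $8\,\Gamma^\iota\Omega$. Distinct active waves have distinct labels, so their frequencies differ in modulus by a factor of at least $4q+1$. In an integer combination the largest frequency present therefore dominates:

$$\Omega\lesssim|\kappa\cdot\lambda|\lesssim\Omega\qquad\text{for all integer vectors }\kappa\text{ with }0<|\kappa|_1\le2q.\tag{12}$$

*Step 2: each harmonic is controlled by derivatives of $\gamma^{(i)}$.* Expanding the cosines into exponentials gives

$$G_{\le q}(t)=\sum_{|\kappa|_1\le q}\alpha_\kappa(t)\,e^{\mathrm i\kappa\cdot\phi(t)}=\sum_{|\kappa|_1\le q}\tilde\alpha_\kappa(t)\,e^{\mathrm i(\kappa\cdot\lambda)t},\qquad \tilde\alpha_\kappa=\alpha_\kappa\,e^{\mathrm i\kappa\cdot(\phi(t)-\lambda t)} .$$

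Since $a\ge3d$, we have $|\alpha_\kappa^{(j)}(0)|\lesssim\rho^{-j}$. The function $\phi(t)-\lambda t$ has zero first derivative at $0$, and its higher derivatives are $O(\rho^{-3})$. Hence

$$|\tilde\alpha_\kappa^{(j)}(0)|\lesssim\rho^{-3j/2}\lesssim(\rho^{1/2}\Omega)^j.\tag{13}$$

Fix $\kappa^*$ and put $N=2qa+2$. Let $\pi_0$ be the Lagrange polynomial equal to $1$ at $\kappa^*\cdot\lambda$ and to $0$ at the other nodes $\kappa\cdot\lambda$. Put

$$\pi=1-(1-\pi_0^N)^N .$$

This polynomial takes the same values as $\pi_0$ at the nodes, and its derivatives of orders $1,\dots,N-1$ vanish there. Its degree is at most an integer $L$ that depends only on $a,q,d,I$. By (12), its coefficient of degree $j$ is $O(\Omega^{-j})$. By Leibniz's formula and (13),

$$\pi\big({-\mathrm i}\tfrac{d}{dt}\big)G_{\le q}\Big|_{t=0}=\sum_\kappa\sum_j\frac{(-\mathrm i)^j}{j!}\,\pi^{(j)}(\kappa\cdot\lambda)\,\tilde\alpha_\kappa^{(j)}(0)=\tilde\alpha_{\kappa^*}(0)+O(\rho^{N/2}).$$

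The same operator sends the remainder (11) to $O(\rho^{qa+1})$, by the second estimate defining $\mathcal S^{qa+1}$. Since $\Omega\gtrsim1$, we obtain

$$|\alpha_{\kappa^*}(0)|\lesssim\max_{j\le L}|D^j\gamma^{(i)}|+\rho^{\,qa+1}.\tag{14}$$

*Step 3: some harmonic is large.* There exist $l$ and $c$ for which both cutoffs in (6) equal $1$ at $Y$. Let $\lambda_{p,\mu}$ be the frequency of the wave $(l,c,p,\mu)$. For $(\mu_1,\dots,\mu_q)\in\{0,\dots,d\}^q$, let $\kappa^*$ have entry $1$ on the $q$ waves $(l,c,p,\mu_p)$ and $0$ elsewhere.

Only the part of degree $q$ of $G_{\le q}$ contributes to this harmonic, and it does so through one factor from each of these waves. As in (13), the $j$-th derivative of such a factor at $t=0$, divided by its phase factor, equals

$$2^{-al-1}\big((\mathrm i\lambda_{p,\mu_p})^j+O(\rho^{1/2}\Omega^j)\big).$$

With the notation (5), and $\Lambda=\sum_{\mathbf j}|G_{\mathbf j}(Y)|\,\Omega^{j_1+\dots+j_q}$, it follows that

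$$\alpha_{\kappa^*}(0)=2^{-q(al+1)}\Big(\sum_{\mathbf j}G_{\mathbf j}(Y)\prod_{p=1}^q(\mathrm i\lambda_{p,\mu_p})^{j_p}+O(\rho^{1/2}\Lambda)\Big).$$

The sum is a polynomial of degree at most $d$ in each variable $\lambda_{p,\mu_p}/\Omega$, and $\Lambda$ is the sum of the moduli of its coefficients. By (12), each variable ranges over $d+1$ nodes that are uniformly bounded and uniformly separated. Lagrange interpolation in each variable shows that the sum has modulus $\gtrsim\Lambda$ for some choice of $(\mu_1,\dots,\mu_q)$.

Some $G_{\mathbf j}(0)$ is nonzero, so $\Lambda\gtrsim1$. Also, $2^{-l}$ is comparable to $\rho$. For this choice we thus have $|\alpha_{\kappa^*}(0)|\gtrsim\rho^{qa}$. Together with (14), this proves the lemma. ◇
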